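# Letting Any Inequality Index Count the Factors: A Sharp Threshold for Lorenz Dominance in Rank-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodrich (2009) counts the factors behind $n$ variables by choosing error variances that make the eigenvalues of a rescaled reduced correlation matrix as unequal as possible. This paper asks when it does not matter how inequality is measured, because the true eigenvalues majorize those of every admissible alternative. That property was known for one factor. We prove it for $r$ factors under a split-half condition. For random loading directions and error variances of at most $0.7$, we then find its threshold: it holds with high probability if $\lim r/n<2/\pi$ and fails if $2/\pi<\lim r/n<1$. Above the threshold the Lorenz curves cross only at the very top, and Goodrich's generalized entropy indices, including the Theil index, still recover the true error variances exactly.

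## 1 Introduction

A researcher who reports that one country is more unequal than another can expect to be asked whether a different index would reverse the finding. Atkinson (1970) supplied the standard reply, which is that all indices agree when the Lorenz curves do not cross. Could a researcher who counts factors give the same reply?

The question arises from the indirect rank-minimization algorithm (IRMA) of Goodrich (2009). The IRMA treats eigenvalues as incomes and searches for the admissible error variances that maximize an index of their inequality, in the expectation that as many eigenvalues as possible will be driven to zero. The user must choose the index, and nothing in the factor model says how.

We show that the choice is often immaterial. In a random population with more than $\pi/2\approx1.57$ variables per factor, every strictly Schur-convex index has its unique global maximum at the truth, and the constant cannot be lowered. The next two sections review earlier work and set up the model, and section 4 states the results. Proofs are in the Technical Appendix, apart from one scalar inequality that is checked in the Computational Appendix.

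## 2 Doesn't This Follow from What Is Already Known?

Goodrich (2009, theorem 6) observes that a proposal whose eigenvalues majorize all others must have minimum rank, and his corollary 7 verifies the premise when $r=1$. For larger $r$ he turns to the generalized entropy family. He argues that it succeeds when its tuning constant is small enough or when $n/r\to\infty$, and he studies the remaining cases by simulation. We do not rely on those arguments.

A theorem of Bapat and Sunder (1985) on Schur products gives majorization over proposals that understate *every* error variance. The difficulty lies with proposals that lower some error variances in order to raise others.

The strongest exact-recovery results concern minimum trace factor analysis. Saunderson et al. (2012) prove that it succeeds when the factor space has coherence below $1/2$, and they relate it to fitting an ellipsoid through points. The threshold for random ellipsoid fitting has now been established (Misiakiewicz and Wen 2026; de la Cerda et al. 2026; Koehler and Sohn 2026). Consequently, minimum trace recovers a uniformly random factor space when $n-r\ge(2+\varepsilon)\sqrt n$. That result allows more factors than ours, but it concerns one linear criterion, which depends on the units of measurement. Ours concerns all Schur-convex criteria of a scale-invariant matrix at once, and these lead to nonconvex programs.

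Compressed sensing has theorems in which the choice of a concave penalty is immaterial (Gribonval and Nielsen 2007; Foucart 2018). The matrix versions assume that every matrix of a given rank is recoverable. That assumption fails in factor analysis, since a diagonal matrix can have rank one.

## 3 Population Model

Let the population correlation matrix be
$$\Sigma=(I-\Theta)^{1/2}\,\Pi\,(I-\Theta)^{1/2}+\Theta,\qquad \Pi=UU^\top .$$
The $n\times r$ matrix $U$ has rank $r$ and unit rows $u_i$. The diagonal matrix $\Theta$ holds the error variances, which lie in a fixed interval $[\underline\theta,\bar\theta]\subset(0,1)$.

A diagonal proposal $\widetilde\Theta$ is *admissible* if $\widetilde\Theta$ and $\Sigma-\widetilde\Theta$ are positive semi-definite (PSD). Its reduced correlation matrix corrected for attenuation (Kaiser and Caffrey 1965) is
$$\Pi(\widetilde\Theta)=(I-\widetilde\Theta)^{-1/2}(\Sigma-\widetilde\Theta)(I-\widetilde\Theta)^{-1/2}.$$
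We write $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$ for its eigenvalues and $\lambda_j$ for those of $\Pi=\Pi(\Theta)$. Both lists sum to $n$. The IRMA maximizes
$$D_c(\tilde\lambda)=\frac1{c(c-1)n}\sum_j(\tilde\lambda_j^{\,c}-1),\quad 0<c<1,\qquad\text{or}\qquad D_1(\tilde\lambda)=\frac1n\sum_j\tilde\lambda_j\ln\tilde\lambda_j .$$

We say that *unanimity* holds if every admissible $\widetilde\Theta\ne\Theta$ has $\tilde\lambda\neq\lambda$ and
$$\sum_{j\le k}\tilde\lambda_j\le\sum_{j\le k}\lambda_j\tag{1}$$
for all $k$. In that case $\Theta$ is the unique maximizer of every symmetric, strictly Schur-convex index.

In the *isotropic model*, the $u_i$ are independent and uniform on the sphere, and $r/n\to\rho\in[0,1)$. The error variances are arbitrary within their interval and may depend on $U$. "With high probability" means with probability tending to one as $n\to\infty$.

## 4 When the Indices Agree

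### 4.1 A Split-Half Condition

Our first result involves neither randomness nor limits. It asks that any half of the variables measure all the factors well.

**Theorem 1.** *Let $k=\lfloor (n-1)/2\rfloor\ge r$, and let $m$ be the smallest $r$th eigenvalue among the principal submatrices of $\Pi$ of order $k$. If $(1-\bar\theta)m^2\ge\lambda_1$, then unanimity holds, and $\tilde\lambda_j\le\lambda_j$ for every admissible proposal and every $j\le r$. In the isotropic model with $\rho=0$, the condition holds with high probability.*

### 4.2 The Generalized Entropy Indices

When $r$ is proportional to $n$, the two Lorenz curves can cross only within a vanishing fraction of the spectrum. The indices $D_c$ are unaffected by such crossings.

**Theorem 2.** *In the isotropic model, for any $\rho<1$ and $\varepsilon>0$, the following hold with high probability.*

*(a) Every admissible proposal satisfies (1) for all $k\ge\varepsilon n$.*

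*(b) For all $c\in(0,1]$ simultaneously, $\Theta$ is the unique admissible maximizer of $D_c$.*

Goodrich asks how large $n/r$ must be for $c=1$ to suffice. In this model, any limiting ratio above one will do.

### 4.3 The Threshold

Our main result decides whether the curves cross at all.

**Theorem 3.** *In the isotropic model, the following hold with high probability.*

*(a) If $\rho<2/\pi$ and $\bar\theta\le0.7$, then unanimity holds.*

*(b) If $\rho>2/\pi$, then some admissible proposal has $\tilde\lambda_1>\lambda_1$, and no admissible proposal majorizes all the others.*

The constant has a short explanation. Small admissible changes in the error variances can raise an above-average eigenvalue with a well-spread unit eigenvector $v$ roughly when $\|v\|_1^2<r$. The leading eigenvector has approximately normal entries, so $\|v\|_1^2\approx2n/\pi$. Most of the proof is devoted to excluding proposals far from the truth.

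Some ceiling on the error variances is needed in (a) when $\rho>0$. Fix $k$. With high probability, one of $\lfloor n/k\rfloor$ disjoint blocks of $k$ variables has $\sqrt r\,\Pi_{ij}\in[1,1+1/k]$ for all its pairs. Multiply the communalities $1-\Theta_{ii}$ by $2/\sqrt r$ in that block and by a sufficiently large number elsewhere. If the true communalities may shrink fast enough with $n$, this proposal is admissible. It has $\tilde\lambda_1\ge(k+1)/2$, whereas $\lambda_1$ stays bounded.

### 4.4 The Other Scale-Invariant Matrix

Goodrich also applies the IRMA to a matrix $\Delta(\widetilde\Theta)$ whose eigenvalues are those of $I-\Sigma^{-1}\widetilde\Theta$. Let $\delta_j$ denote them at the truth. For this matrix, unanimity ends much sooner.

**Theorem 4.** *If the eigenvalues of $\Delta(\Theta)$, divided by their sum, majorize the corresponding vector for every admissible proposal, then $\sum_j\delta_j\le\delta_1/(1-\delta_1)$. In the isotropic model, this inequality fails with high probability if $r^2/n\to\infty$.*

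## 5 Conclusion

For isotropic populations with communalities of at least $0.3$, the choice of inequality index is irrelevant up to $2/\pi$ factors per variable. The choice of Goodrich's tuning constant is irrelevant at every limiting ratio below one. Theorem 4 also gives a reason to prefer $\Pi$ to $\Delta$ when factors are numerous.

These results concern global optima in the population, and they do not address sampling error or the behavior of an optimizer. The ceiling of $0.7$ is what our proof delivers, and we do not know the largest possible one. Nor do we know the threshold for other populations, such as the one with uniformly drawn eigenvalues in Goodrich's simulations.

## References

Anderson, T.W. and H. Rubin. 1956. "Statistical inference in factor analysis." *Proceedings of the Third Berkeley Symposium* 5:111–150.

Atkinson, A.B. 1970. "On the measurement of inequality." *Journal of Economic Theory* 2:244–263.

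Bapat, R.B. and V.S. Sunder. 1985. "On majorization and Schur products." *Linear Algebra and its Applications* 72:107–117.

Concetti, F., D. Belius and G. Genovese. 2025. "Variational formula for the logarithmic potential of free additive convolutions." arXiv:2506.19064.

de la Cerda, S., A. Potechin, M. Tulsiani and J. Xu. 2026. "Sharp phase transition for ellipsoid fitting." arXiv:2608.12415.

Foucart, S. 2018. "Concave Mirsky inequality and low-rank recovery." *SIAM Journal on Matrix Analysis and Applications* 39:99–103.

Goodrich, B. 2009. "Bringing rank-minimization back in: An estimator of the number of inputs to a data-generating process." Manuscript, Harvard University.

Gordon, Y. 1988. "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$." *Lecture Notes in Mathematics* 1317:84–106.

Gribonval, R. and M. Nielsen. 2007. "Highly sparse representations from dictionaries are unique and independent of the sparseness measure." *Applied and Computational Harmonic Analysis* 22:335–355.

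Horn, R.A. and C.R. Johnson. 2013. *Matrix Analysis*. 2nd ed. Cambridge University Press.

Kaiser, H.F. and J. Caffrey. 1965. "Alpha factor analysis." *Psychometrika* 30:1–14.

Koehler, F. and Y. Sohn. 2026. "Universality and sharp thresholds for ellipsoid fitting." arXiv:2608.27372.

Misiakiewicz, T. and G.G. Wen. 2026. "The sharp SAT/UNSAT phase transition in random ellipsoid fitting." arXiv:2608.10184.

Saunderson, J., V. Chandrasekaran, P.A. Parrilo and A.S. Willsky. 2012. "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting." *SIAM Journal on Matrix Analysis and Applications* 33:1395–1416.

Silverstein, J.W. and Z.D. Bai. 1995. "On the empirical distribution of eigenvalues of a class of large dimensional random matrices." *Journal of Multivariate Analysis* 54:175–192.

Stojnic, M. 2009. "Various thresholds for $\ell_1$-optimization in compressed sensing." arXiv:0907.3666.

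Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, Y. 2018. "Random matrices and erasure robust frames." *Journal of Fourier Analysis and Applications* 24:1–16.

## Technical Appendix

Put $h_i=(1-\widetilde\Theta_{ii})/(1-\Theta_{ii})$ and $d_i=h_i-1$, with diagonal matrices $H$ and $D$. Let $A=\Pi-I$ and $\bar h=1/(1-\bar\theta)$. Then
$$\Pi(\widetilde\Theta)=I+A_H,\qquad A_H=H^{-1/2}AH^{-1/2}.$$
Call $H$ *feasible* if $\Pi+D\succeq0$ and all $h_i\le\bar h$. Every admissible proposal gives a feasible $H$. The eigenvalues of $A$ and $A_H$ are $x_j=\lambda_j-1$ and $\tilde x_j=\tilde\lambda_j-1$. Both matrices have trace zero.

### The split-half condition

*Proof of theorem 1.* Order the variables so that $d_1\le\dots\le d_n$, and let $\tau=d_{k+1}$. For $i\le k+1$ we can write $u_i=\sum_jv_ju_j$, with $v$ supported on $\{1,\dots,k+1\}\setminus\{i\}$ and $|v|^2\le1/m$. Testing $\Pi+D$ on $e_i-tv$ gives
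$$0\le(1-t)^2+d_i+t^2\tau|v|^2 .$$
The choice $i=k+1$, $t=1$ shows that $\tau\ge0$. The choice $t=m/(m+\tau)$ then gives $d_i\ge-\tau/(m+\tau)$, so $h_i>0$ and $d_i/h_i\ge-\tau/m$. For $i>k$ we have $d_i/h_i\ge\tau/\bar h$. Hence
$$U^\top(I-H^{-1})U\succeq\tau\,(m/\bar h-\lambda_1/m)\,I\succeq0 .$$

For $x>0$, the function $1/(1+xh)$ is increasing and concave in $1/h$. Its tangent at $h=1$ therefore gives $U^\top(I+xH)^{-1}U\preceq U^\top U/(1+x)$. The number of $\tilde x_j$ above $x$ is the number of positive eigenvalues of $\Pi-(I+xH)$, which is the number of eigenvalues of $U^\top(I+xH)^{-1}U$ above one. Thus $\tilde\lambda_j\le\max(\lambda_j,1)$. Since $\lambda_r\ge m\ge1$, we get $\tilde\lambda_j\le\lambda_j$ for $j\le r$, and (1) follows.

Strictness comes from the argument of Anderson and Rubin (1956). If $d_i\ne0$, choose disjoint $r$-sets $S_1,S_2$ that omit $i$ and index linearly independent rows of $U$. The minor of $\Pi+D$ on rows $\{i\}\cup S_1$ and columns $\{i\}\cup S_2$ is $\pm d_i\det U_{S_1}\det U_{S_2}\neq0$, so $\tilde\lambda_{r+1}>0$.

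Now let $\rho=0$. With high probability $\lambda_1\le2n/r$ (Vershynin 2018, theorem 4.6.1). For a fixed unit vector $v$, we have $P(\sqrt r|u_i^\top v|\le t)\le Ct$. So for a small fixed $t$, the chance that more than $n/4$ indices satisfy this inequality is at most $2^n(Ct)^{n/4}\le e^{-n}$. A $t/10$-net of the sphere has $e^{o(n)}$ points, and a union bound gives $m\ge0.09\,t^2n/r$. Thus $m^2/\lambda_1\to\infty$. □

### Conventions and cited results

Theorem 1 settles theorems 2 and 3 when $\rho=0$, so let $0<\rho<1$. Put $\kappa=\rho^{-1/2}$ and $x_\pm=\kappa^2\pm2\kappa$. Obtain $U$ by normalizing the rows of a standard normal matrix $G$. Then $W=GG^\top/r=N\Pi N$, where $N$ is diagonal and $\|N-I\|\to0$.

We fix an outcome in a countable intersection of almost sure events, and all other objects may depend on that outcome. To prove a claim for all large $n$, we take a sequence of counterexamples and pass to a subsequence along which the relevant empirical laws converge. A letter such as $h$, without its subscript, denotes a random variable with the limiting law.

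We use three published results.

**(F1)** (Silverstein and Bai 1995.) Let $M$ be nonrandom and diagonal, with spectral law converging vaguely to a nonzero, possibly defective, law $\sigma$. Then the spectral law of $W+M$ converges vaguely to a law $\sigma^\sharp$. For $\operatorname{Im}z>0$, the transform $s=\int(t-z)^{-1}d\sigma^\sharp(t)$ is the unique solution with $\operatorname{Im}s>0$ of
$$s=\int\frac{d\sigma(t)}{t+\gamma-z},\qquad \gamma=\frac1{1+s/\rho}.\tag{2}$$
In particular, the limiting spectral law $\mu$ of $A$ is a shifted Marchenko–Pastur law, with mass $1-\rho$ at $-1$ and a density supported on $[x_-,x_+]$.

**(F2)** (Gordon 1988.) Let $K$ be a closed set of unit vectors with width $\omega(K)=E\max_{y\in K}g^\top y$, where $g$ is standard normal. With probability at least $1-2e^{-t^2/2}$, all $y\in K$ satisfy
$$\sqrt{r-1}-\omega(K)-t\le|G^\top y|\le\sqrt r+\omega(K)+t .$$
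Applied to the transposed matrix and combined with (F1), this gives $x_1\to x_+$ and $x_r\to x_-$.

**(F3)** (Ostrowski; see Horn and Johnson 2013, theorem 4.5.9.) The $j$th eigenvalue of $A-xH$ is $\tilde x_j-x$ times a number between $\min h_i$ and $\max h_i$.

### What feasibility implies

**Lemma 5.** *(F1) remains true when $M$ depends on $G$.*

*Proof.* Fix $z$. Project $G$ onto the convex set $\{\|G\|\le3\sqrt n\}$, which alters it with exponentially small probability. Let $Q=(W+M-z)^{-1}$. Then $n^{-1}\operatorname{tr}Q$ is $O(1/n)$-Lipschitz in $G$ for the Frobenius norm, uniformly in $M$. A fixed deviation from its mean thus has probability $e^{-\Omega(n^2)}$.

With $B=(M-z)^{-1}$, two choices of $M$ satisfy
$$Q_1-Q_2=(I-Q_1W)(B_1-B_2)(I-WQ_2).$$
The diagonal matrices $B$ admit operator-norm nets of any fixed mesh and size $e^{O(n)}$. So $n^{-1}(\operatorname{tr}Q-E\operatorname{tr}Q)\to0$ uniformly in $M$. Apply (F1) to the expectations, for a countable dense set of $z$. □

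**Lemma 6.** *If also $W+M\succeq-o(1)I$, then $\sigma$ is supported on $[-\gamma_0,\infty)$ for some $\gamma_0\in[0,1)$ such that*
$$\gamma_0=0\quad\text{or}\quad\int\frac{d\sigma(t)}{t+\gamma_0}=\frac{\rho(1-\gamma_0)}{\gamma_0}.$$
*Moreover, $\sigma^\sharp\{0\}\le(\sigma\{0\}-\rho)_+$.*

*Proof.* The law $\sigma^\sharp$ is supported on $[0,\infty)$, so $s$ is analytic, positive and increasing on the negative axis. Thus $\gamma(z)$ decreases to some $\gamma_0\in[0,1)$ as $z\uparrow0$. The map $z-\gamma(z)$ takes the negative axis onto $(-\infty,-\gamma_0)$ with positive derivative. By (2), the Stieltjes transform of $\sigma$ extends analytically to that interval with real values, so $\sigma$ has no mass there.

Let $z\uparrow0$ in (2). If $\gamma_0>0$, we obtain the displayed equation, and $\sigma^\sharp\{0\}=0$ because $s$ stays bounded. If $\gamma_0=0$, then
$$\sigma^\sharp\{0\}=\lim(-zs)=\lim\Big[\int\frac{\gamma-z}{t+\gamma-z}\,d\sigma(t)-\rho(1-\gamma)\Big]=\sigma\{0\}-\rho .\qquad\square$$

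Take $M=D$ for a feasible $H$, and put $\beta=1-\gamma_0$. Either $\beta=1$ and $h\ge1$, or
$$h>\beta\quad\text{and}\quad E\frac1{h-\beta}=\frac{\rho\beta}{1-\beta}.\tag{3}$$

**Lemma 7.** *Let $\beta_0$ be the root in $(0,1)$ of $\rho\beta_0(\bar h-\beta_0)=1-\beta_0$. For feasible $H$, we have $\beta\ge\beta_0$ and $\liminf\min_ih_i\ge\beta_0$. If $\bar\theta\le0.7$ and $\rho<2/3$, then $\beta_0>1/3$.*

*Proof.* The function $\rho t(\bar h-t)-1+t$ increases on $[0,1]$. It is nonnegative at $\beta$ by (3). It is negative at $1/3$ if $\bar h\le10/3$ and $\rho<2/3$.

To bound $h_i$, raise all the other $h_j$ to $\bar h$ and take a Schur complement:
$$h_i\ge u_i^\top T_i\,(T_i+(\bar h-1)I)^{-1}u_i,\qquad T_i=\sum_{j\ne i}u_ju_j^\top .$$
By independence and concentration on the sphere, the right side is within $o(1)$ of the normalized trace, uniformly in $i$. By (2) with $M=0$ and $z=1-\bar h$, its limit is $(1+zs)/\rho=1-\gamma=\beta_0$. □

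The next lemma converts limiting information into an exact inequality, however small $D$ may be. It is the dual form of an ellipsoid fitting statement with unequal radii (compare Saunderson et al. 2012, lemma 3.2).

**Lemma 8.** *Let $\Pi+D\succeq0$ and $\min d_i<0$. Suppose that the empirical law and the mean of weights $w_i\ge0$ converge to those of $w$, where $Ew<\infty$ and $(E\sqrt w)^2>\rho Ew$. Then $\sum_iw_id_i>0$ for all large $n$.*

*Proof.* By Cauchy–Schwarz, we can fix $p$ with $\rho<p<P(w>0)$. There is $t>0$ such that all submatrices of $G$ with at least $pn$ rows have least singular value at least $t\sqrt n$ (Wang 2018). Indeed, on $\{\|G\|\le3\sqrt n\}$ a $t$-net bounds the failure probability by $2^n(3/t)^r(Ct)^{pn}$. Thus, for any $v$ and any set $S$ with $|S|\ge pn$, there is $\hat v$ supported on $S$ with
$$v-\hat v\in\ker W,\qquad|\hat v|^2\le t^{-2}\,v^\top Wv.\tag{4}$$

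Suppose that $\sum w_id_i\le0$. Replace $(d_i,w_i)$ by $(N_{ii}^2d_i,N_{ii}^{-2}w_i)$, so that $D$ is PSD on $\ker W$. Rescale $D$ so that $\min d_i=-1$. Take a limit law of $(w,d)$, allowing $d=\infty$, with $0\cdot\infty=0$. Fatou's lemma for $w(d+1)$ gives $E[wd]\le0$. In particular, $d$ is finite where $w>0$.

We may therefore use (4) with $S=\{i:d_i\le L\}$ for a fixed $L\ge1$, which gives
$$0\le v^\top Dv+2L|v||\hat v|+L|\hat v|^2 .$$
Hence, for each $\eta>0$, there is a constant $C_\eta$ with $W+(D+\eta I)/C_\eta\succeq0$. Lemma 6 supplies $\xi=C_\eta\gamma_0\ge0$ such that $d+\eta+\xi\ge0$ and, if $\xi>0$, $E(d+\eta+\xi)^{-1}\le\rho/\xi$. By Cauchy–Schwarz,
$$\xi(E\sqrt w)^2/\rho\le E[w(d+\eta+\xi)]\le(\eta+\xi)Ew .$$
So $\xi=O(\eta)$, and letting $\eta\to0$ gives $d\ge0$. It follows that $d=0$ where $w>0$.

Now use (4) with $S=\{j:|d_j|\le\varepsilon\}$ and $v=e_i$, where $d_i=-1$. We obtain $0\le-1+\varepsilon t^{-2}W_{ii}$, which is false for small $\varepsilon$. □

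### Proposals far from the truth

**Lemma 9.** *Let $H$ be feasible with $P(h=1)<1$, and let $\tilde\mu$ be the limiting spectral law of $A_H$. Then*
$$\tilde\mu(x,\infty)\le\mu(x,\infty)\quad(x>0),\qquad\tilde\mu(-\infty,x)\le\mu(-\infty,x)\quad(-1<x<0).$$
*The inequalities are strict for $x$ just below $x_+$ and just above $-1$, respectively.*

*Proof.* We reduce to proposals that keep some variables and effectively discard the rest, and then compare areas.

*Step 1: reduction.* Say that $t$ is *beyond* $u\ne0$ if $t/u\ge1$. Let $T(\alpha,u)$ be the limit of $1/n$ times the number of eigenvalues beyond $u$ in the leading principal submatrix of $A$ of order $\lfloor\alpha n\rfloor$. Suppose that $h>\beta>0$ and $E(h-\beta)^{-1}\le C$, for some constants $\beta$ and $C$. We claim that, for $x'$ strictly between $0$ and $x$,
$$\tilde\mu\{\text{beyond }x\}\le\sup\{T(\alpha,x'h_0):0\le\alpha\le1,\ h_0\ge\beta+\alpha/C\}.\tag{5}$$

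Put $\xi=(x+x')/2$ and $z=i\eta$ with $\eta>0$, and fix a large $L$. For any law $\nu$ of $h$ on $[\beta,L]$, let $\sigma$ be the law of $-1-\xi h$, and define
$$J(\nu)=\int\Big[\frac12+\frac{\operatorname{sgn}\xi}{\pi}\arctan\frac t\eta\Big]d\sigma^\sharp(t).$$
By lemma 5, $\sigma^\sharp$ is the limiting spectral law of $A-\xi H$. By (F3) and lemma 7, the left side of (5) is at most $J+O(\eta)$, with $J$ evaluated at the actual law of $h$. Uniqueness in (2) makes $J$ continuous. So $J$ has a maximizer $\nu_*$ on the compact convex set of laws with $\int(h-\beta)^{-1}d\nu\le C$.

To differentiate $J$, we use a known formula for the logarithmic potential (compare Concetti, Belius and Genovese 2025):
$$\int\log(t-z)\,d\sigma^\sharp(t)=\int\log(t+\gamma-z)\,d\sigma(t)+\rho(\gamma-1-\log\gamma).$$
It holds because the right side is stationary in $\gamma$ by (2), so both sides have $z$-derivative $-s$, and their difference vanishes at infinity. The imaginary part of (2) gives $\int|t+\gamma-z|^{-2}d\sigma<\rho/|\gamma|^2$. The stationary point is therefore nondegenerate, and it varies smoothly along segments of laws.

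Hence the derivative of $J$ at $\nu_*$ toward $\nu$ is $\int\varphi\,d(\nu-\nu_*)$, where
$$\varphi(h)=\frac{\operatorname{sgn}\xi}\pi\operatorname{Im}\log(\zeta-\xi h),\qquad\zeta=\gamma-1-z,\quad\operatorname{Im}\zeta<0 .$$
Put $y=1/(h-\beta)$. The point mass at $L$ satisfies the constraint strictly, so there is a Lagrange multiplier $\ell$ such that $\nu_*$ is concentrated on the maximizers of $\varphi-\ell y$. Now
$$\frac{d\varphi}{dy}=\frac{|\xi\operatorname{Im}\zeta|}{\pi\,|(\zeta-\xi\beta)y-\xi|^2}$$
is the reciprocal of a positive, strictly convex quadratic. Thus $\varphi-\ell y$ decreases, increases and decreases in $y$, with some phases possibly absent. It has at most one maximizer other than $h=L$. So $\nu_*$ puts some mass $\alpha$ at a point $h_0\ge\beta+\alpha/C$ and the remainder at $L$.

For a nonrandom $H$ with this two-point law, $A_H$ is within $O(L^{-1/2})$ in norm of a principal submatrix of $A/h_0$ padded with zeros. Choose $L$ so that this error is below $|x-x'|/4$. Then (F3) gives $J(\nu_*)\le T(\alpha,x'h_0)+O(\eta)$, uniformly in $\alpha$ and $h_0$. Letting $\eta\to0$ proves (5).

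*Step 2: two discs.* Put $b=\kappa\sqrt\alpha$. Place a disc of radius $b$ with its center at distance $R$ from the center of a unit disc. Let $\Lambda^+(b,R)$ and $\Lambda^-(b,R)$ be the areas of its parts inside and outside the unit disc. Then $-\partial_R\Lambda^+$ is the length of the common chord,
$$R^{-1}\sqrt{((1+b)^2-R^2)(R^2-(1-b)^2)} .$$
Multiplied by $r/\pi$, this is the Marchenko–Pastur counting density for the singular values of $\alpha n$ rows of $G/\sqrt r$. Therefore
$$T(\alpha,u)=\frac\rho\pi\,\Lambda^{\operatorname{sgn}u}\big(b,\sqrt{1+u}\big)\quad(u\ge-1),$$
and $T=0$ for $u<-1$.

The area $\Lambda^+$ decreases in $R$, and $\Lambda^-$ increases. A disc of radius $\kappa$ contains any disc of radius $b$ whose center is within $\kappa-b$ of its own. Put $R=\sqrt{(1+x'h_0)_+}$ and $R_1=\sqrt{1+x'}$. It follows that $T(\alpha,x'h_0)\le T(1,x')$ whenever
$$R_1\le R+\kappa-b\quad(x'>0),\qquad R\le R_1+\kappa-b\quad(x'<0).\tag{6}$$
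Once (6) is checked, the tail inequalities follow from (5) by letting $x'\to x$.

*Step 3: the upper tail.* We may take $C=\beta/(1-\beta)$ for some $\beta\in(0,1)$. This is clear under (3). If $h\ge1$, it follows from $E[(1-\beta)/(h-\beta)]\to P(h=1)<1$ as $\beta\uparrow1$. Thus
$$h_0\ge\beta+\alpha/\beta-\alpha\ge2\sqrt\alpha-\alpha\ge b/\kappa .$$
If $R\ge1+b$, then $T=0$. Otherwise $b>0$ and $R=b+e$ with $-b\le e<1$. Since $x'\le\kappa(R^2-1)/b$,
$$(\kappa+e)^2-R_1^2\ge(\kappa-b)(\kappa b+1-e^2)/b\ge0,$$
which is (6).

The upper spectral edge of the submatrix of $A/h_0$ is at most $(b^2+2b)/(\beta+\alpha/\beta-\alpha)$. This continuous function of $b\in[0,\kappa]$ is at most $\kappa(b+2)$, and its denominator exceeds one at $b=\kappa$. Its maximum is thus below $x_+$. By (5), the support of $\tilde\mu$ ends before $x_+$.

*Step 4: the lower tail.* If $h\ge1$, replace $h_i$ by $\max(h_i,1)$, which leaves $\tilde\mu$ unchanged, and apply (F3) with $x=0$. Otherwise take $C=\rho\beta/(1-\beta)$ from (3). Then
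$$h_0\ge\beta+b^2(1-\beta)/\beta\ge1-(1-b)_+^2 .$$
So $R^2\le R_1^2+(1-b)_+^2$, which implies (6). Finally, (F3) at $x=-1$ and lemma 6 give $\tilde\mu\{-1\}\le(P(h=1)-\rho)_+<1-\rho$, which proves strictness near $-1$. □

### The generalized entropy indices

**Lemma 10.** *Let $f_n:\mathbb R\to[0,\infty)$ be convex, with $f_n(0)=0$ and $f_n\to f$ pointwise. Suppose that $f$ is differentiable at $-1$ and not identically zero on $[-1,x_+]$. For large $n$, every feasible $H$ satisfies $\operatorname{tr}f_n(A_H)\le\operatorname{tr}f_n(A)$. The inequality is strict if $H\ne I$ and $f_n$ vanishes only at zero.*

*Proof.* Take a sequence of counterexamples. If $P(h=1)<1$, integrate the tails in lemma 9 against $|f'|$. Since $|f'|>0$ near $-1$ or near $x_+$, we get $\int f\,d\tilde\mu<\int f\,d\mu$, a contradiction.

So $h=1$. Let $B=A_{I+tD}$ for $t\in[0,1]$. Put $\psi_n(x)=xf_n'(x)\ge f_n(x)$, using right derivatives, and define $\psi$ from $f$ likewise. Differentiating the analytic eigenvalue branches, as in Goodrich (2009, lemma 4), gives for almost every $t$
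$$\frac d{dt}\operatorname{tr}f_n(B)=-\sum_iw_id_i,\qquad w_i=\frac{\psi_n(B)_{ii}}{1+td_i}\ge0 .$$
A counterexample to the weak inequality has $\sum w_id_i<0$ at some $t=t_n$. A counterexample to the strict one has $\sum w_id_i\le0$ at some $t_n$, with all $w_i>0$ because no row of $B$ vanishes. In both cases $\min d_i<0$.

We show that these bounded weights are asymptotically constant. Since $h=1$, lemma 7 gives $\|B\|=O(1)$ and $\|B-A\|_F^2=o(n)$. So $\|P(B)-P(A)\|_F^2=o(n)$ for any polynomial $P$. Orthogonal invariance of $W$ and concentration on the sphere give $P(A)_{ii}\to\int P\,d\mu$ uniformly in $i$. Also
$$\frac1n\sum_i|(\psi_n-P)(B)_{ii}|\le\frac1n\operatorname{tr}|\psi_n-P|(B)\to\int|\psi-P|\,d\mu .$$
The limit holds because $f_n'(t_n)\to f'(t)$ whenever $t_n\to t$ and $f'(t)$ exists, which is so for $\mu$-almost every $t$. Approximating $\psi$ in $L^1(\mu)$ by polynomials shows that $w$ is the constant $\int\psi\,d\mu>0$. Lemma 8 now gives $\sum w_id_i>0$, a contradiction. □

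*Proof of theorem 2.* We claim that, for fixed $\varepsilon>0$ and large $n$, every feasible $H$ satisfies
$$\operatorname{tr}(A_H-x)_+\le\operatorname{tr}(A-x)_+\qquad\text{for all }x\le x_+-\varepsilon.\tag{7}$$
Because the traces vanish, the inequality is equivalent to $\operatorname{tr}(x-A_H)_+\le\operatorname{tr}(x-A)_+$.

Fix $x_*\in(-1,\min(0,x_-))$. For a convergent sequence of counterexamples with $x\ge x_*$, apply lemma 10 to $(t-x)_+$ if $x\ge0$ and to $(x-t)_+$ if $x<0$. On $[-1,x_*]$, the function $\operatorname{tr}(x-A)_+$ is affine and $\operatorname{tr}(x-A_H)_+$ is convex, so the endpoints suffice. Both vanish for $x\le-1$. This proves (7).

If $k$ is at least a fixed fraction of $n$, then $x_k$ is bounded away from $x_+$. Hence
$$\sum_{j\le k}\tilde x_j\le kx_k+\operatorname{tr}(A_H-x_k)_+\le kx_k+\operatorname{tr}(A-x_k)_+=\sum_{j\le k}x_j,\tag{8}$$
which is (a).

For (b), write $D_c(\tilde\lambda)=n^{-1}\operatorname{tr}\phi_c(A_H)$, where $\phi_c(0)=\phi_c'(0)=0$ and $\phi_c''(t)=(1+t)^{c-2}$. Let $F_c$ equal $\phi_c$ for $t\ge0$ and $t^2/2$ for $t<0$. For $t\ge-1$,
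$$\phi_c(t)=F_c(t)+\int_{-1}^0(x-t)_+\big[(1+x)^{c-2}-1\big]dx .$$
The bracket is nonnegative, so (7) handles the integral. Lemma 10 gives a strict inequality for $F_{c_n}$ along any sequence $c_n\to c\in[0,1]$. □

### Below the threshold

For a standard normal $Z$, put $a_0=E|Z|=\sqrt{2/\pi}$ and $V(t)=E(|Z|-t)_+^2$. Define
$$\Gamma(a)=\inf_{t\ge0}\big\{ta+\sqrt{V(t)}\big\}\le1,\qquad\Psi(b)=\min_{1/3\le\beta\le1}\Big\{\beta+b^2\frac{1-\beta}\beta\Big\}.$$

*Proof of theorem 3(a).* Theorem 2(b) shows that $\tilde\lambda\ne\lambda$. By (8), it remains to extend (7) to all $x$.

A sequence of counterexamples has $x\ge x_+-o(1)$, and some $j$ has $\tilde x_j>\max(x_j,x)$. There is a $j$-dimensional subspace on which $y^\top Ay\ge\tilde x_j\,y^\top Hy$. By the Courant–Fischer theorem, it contains a unit vector $y$ with $y^\top Ay\le x_j$. Thus
$$y^\top Dy<0,\qquad y^\top Ay\ge(x_+-o(1))\,y^\top Hy.\tag{9}$$
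Let $(Y,h)$ have the limiting law of $(\sqrt n\,y_i,h_i)$. Put $q=(EY^2)^{1/2}\le1$ and $a=E|Y|/q$, with $a=0$ if $q=0$.

We first bound $y^\top Ay$. Fix rationals $q_1>q$, $a_1>E|Y|$ and $L>0$, and split $y$ at the level $L/\sqrt n$. Eventually its small entries have Euclidean norm at most $q_1$ and $\ell_1$ norm at most $a_1\sqrt n$, and it has at most $n/L^2$ large entries. Let $K$ be the set of unit vectors admitting such a split. Soft thresholding (as in Stojnic 2009) on the first part and Hölder's inequality on the second give
$$\omega(K)/\sqrt n\le ta_1+q_1\sqrt{V(t)}+(3/L^2)^{1/4}\qquad(t\ge0).$$
Write $\Gamma=\Gamma(a)$. By (F2) and $2q(1-q)\le1-q^2$,
$$\limsup y^\top Ay\le(1+\kappa q\Gamma)^2-1\le q^2(2\kappa\Gamma+\kappa^2\Gamma^2)+\kappa(1-q^2).$$

We next bound $y^\top Hy$. By lemma 7, $\beta>1/3$ and eventually all $h_i>1/3$. By (3) and Cauchy–Schwarz, $E[(h-\beta)Y^2]\ge q^2\kappa^2a^2(1-\beta)/\beta$, and this also holds when $\beta=1$. Fatou's lemma for $(h-1/3)Y^2$ then gives
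$$\liminf y^\top Hy\ge q^2\Psi(\kappa a)+(1-q^2)/3 .$$

Substituting both bounds in (9), we obtain
$$0\ge q^2x_+\Big[\Psi(\kappa a)-\frac{2\Gamma+\kappa\Gamma^2}{2+\kappa}\Big]+(1-q^2)\,\frac{\kappa(\kappa-1)}3 .$$
The hypothesis on $\rho$ says that $\kappa>1/a_0$. If $a\ge a_0$, the bracket is nonnegative because $\Psi(\kappa a)=1$. If $a<a_0$, it is positive, since it is nondecreasing in $\kappa$ and positive at $\kappa=1/a_0$ by lemma 11 below.

Hence $q=1$ and $(E|Y|)^2\ge2/\pi>\rho$. Lemma 8 with $w_i=ny_i^2$ now contradicts $y^\top Dy<0$. □

### Above the threshold

*Proof of theorem 3(b).* Let $v$ be a leading unit eigenvector of $W$, with a random sign. It is uniform on the sphere, so $\|v\|_1/\sqrt n\to a_0$. Given $v$, the space $\ker W$ is distributed as $v^\perp\cap\ker G_1^\top$, where $G_1$ is an independent $n\times(r-1)$ standard normal matrix.

Since $a_0^2<\rho$, we can choose $t>a_0$ and $\varepsilon>0$ with $(1+\varepsilon)(ta_0+\varepsilon)<\rho$. Put $\ell_i=t\sqrt n|v_i|+\varepsilon$ and $B=\operatorname{diag}(1/\ell_i-1)$. Then $\|B\|\le1/\varepsilon$ and $\limsup v^\top Bv\le a_0/t-1<0$.

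By Cauchy–Schwarz, the set of unit vectors with $y^\top By\le\varepsilon$ has width at most $((1+\varepsilon)\sum\ell_i)^{1/2}$. This is less than $\sqrt r$ by a fixed factor, so by (F2) the set misses $\ker W$. The nonzero eigenvalues of $W$ are bounded away from zero. A Schur complement therefore gives $W+\eta B\succeq(\eta\varepsilon/2)I$ for a small fixed $\eta\le\varepsilon\underline\theta$.

Since $\|W-\Pi\|\to0$, the choice $H=I+\eta B$ comes from an admissible proposal, and
$$\liminf\tilde x_1\ge\liminf\frac{v^\top Av}{v^\top Hv}>x_+=\lim x_1 .$$
A proposal that majorized all the others would maximize $D_1$, so it would equal $\Theta$ by theorem 2(b). We have just excluded that possibility. □

### The other scale-invariant matrix

*Proof of theorem 4.* Let $T=\sum_j\delta_j$. Decrease $\Theta_{11}$ toward zero, leaving the other entries fixed. The largest eigenvalue of $\Delta$ tends to one. The trace increases by at most $\Theta_{11}(\Sigma^{-1})_{11}\le1$, since $\Sigma\succeq\Theta$. Majorization thus requires $1/(T+1)\le\delta_1/T$, which is the stated inequality.

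The ratios $\delta_j/(1-\delta_j)$ are the eigenvalues of $\Theta^{-1/2}(\Sigma-\Theta)\Theta^{-1/2}$, so they are within constant factors of the $\lambda_j$. In the isotropic model, $\lambda_1=O(n/r)$ and $\lambda_r$ is bounded away from zero. The inequality therefore forces $r=O(n/r)$. □

## Computational Appendix

The one numerical step can be checked by hand.

**Lemma 11.** *Let $Q(u)=(2a_0u+u^2)/(2a_0+1)$. Then $Q(\Gamma(a_0b))<\Psi(b)$ for $0\le b<1$.*

*Proof.* We have $a_0=0.797884\ldots$, and $Q$ increases on $[0,1]$.

First let $b\ge1/3$ and $e=1-b\in(0,2/3]$, so that $\Psi(b)=1-e^2$. The density of $|Z|$ at $u$ is at least $a_0(1-u^2/2)$. Therefore
$$V(t)=E(|Z|-t)^2-E(t-|Z|)_+^2\le1-2a_0t+t^2-a_0t^3/3+a_0t^5/60 .$$
Put $k=2a_0-0.81$. The polynomial $1-2a_0e+ke^2$ is positive on $[0,2/3]$, and
$$\begin{aligned}\frac{(1-2a_0e+ke^2)^2-V(2e)}{e^2}&\ge(4a_0^2+2k-4)-4a_0\big(k-\tfrac23\big)e+k^2e^2-\tfrac8{15}a_0e^3\\&\ge0.118-0.381e+0.617e^2-0.426e^3 .\end{aligned}$$
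The last cubic decreases, since its derivative has negative discriminant, and it equals $0.012$ at $e=2/3$. Taking $t=2e$ in the definition of $\Gamma$ thus gives $\Gamma(a_0b)\le u$, where $u=1-0.81e^2\ge0.64$. Finally,
$$1-Q(u)=(1-u)\Big(1+\frac u{2a_0+1}\Big)\ge0.81\Big(1+\frac{0.64}{2.6}\Big)e^2>e^2 .$$

Now let $b\le1/3$, so that $\Psi(b)=1/3+2b^2$. The identity $V(t)=(1+t^2)P(|Z|>t)-a_0t\exp(-t^2/2)$ gives $V(3/2)=0.0456\ldots<0.22^2$. Hence $\Gamma(a_0b)\le1.2b+0.22\le0.62$. On $[0,0.62]$ we have $Q(u)\le0.86u$, so $Q(\Gamma(a_0b))\le1.032b+0.19$. This is less than $1/3+2b^2$, because $1.032^2<8(1/3-0.19)$. □
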